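\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}_s}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\knorm}[1]{\|#1\|_{L^2(\D_0\times\D_0)}}
\newcommand{\jap}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{On the Accuracy Limit of Karhunen--Lo\`eve Approximations from Finite Element Samples on Varying Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
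The covariance of a random field often has to be reconstructed from samples that are known only on a finite element mesh. If the paths lie in $H^s$ and all samples share one mesh of size $h$, the worst-case discretization error is $h^s$. We determine what is gained if the mesh may change between samples but is never finer than $h$. We consider centered Gaussian fields on the unit cube in $\R^d$ with bounded second moment in $H^s$, $M$ noise-free samples on at most $J$ quasi-uniform meshes, and reconstructions of rank $L$. On interior subdomains, the minimax $L^2$ error is bounded by a multiple of
\[
L^{-\frac{2s}{d}-\frac12}+M^{-\frac12}+h^s\Big(J^{-\frac sd}+M^{-\frac{s}{2s+\mu}}\Big)+h^{2s}.
\]
Here $\mu=d$ for nodal values (with $s>d/2$), $\mu=2d+1$ for $L^2$-projections onto discontinuous elements and $\mu=2d+3$ for $L^2$-projections onto continuous elements, whatever the polynomial degree. We prove a lower bound of the same form, valid also for adaptively chosen meshes. The only loss is a factor $(\log 2M)^{-2s}$ in the last term for projection data in $d\ge2$, which has no effect if $J\le h^{-d}$. Thus varying the mesh can double the interior order of convergence. On the whole cube, we show that it gives no gain in order.
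\end{abstract}

\section{Introduction}\label{sec:intro}

A random coefficient of a differential equation, such as the permeability of a porous medium, usually enters a computation through a truncated Karhunen--Lo\`eve (KL) expansion. For a centered Gaussian field $\kappa$ on a domain $\D$, this expansion is determined by the covariance kernel
\[
R(x,x')=\E[\kappa(x)\kappa(x')]=\sum_{\ell\ge1}\lambda_\ell\,\phi_\ell(x)\phi_\ell(x'),\qquad \lambda_1\ge\lambda_2\ge\dots\ge0 .
\]
If $R$ is unknown, its first $L$ terms have to be estimated from $M$ samples, each of which is available only at a finite resolution $h$.

Griebel, Li and Rieger \cite{GLR,GLR2} analyzed this problem for finite element data. They admit nodal values as well as $L^2$-projections, always on a single mesh. For paths in $H^s$, they bound the expected error by $L^{-2s/d-1/2}$ plus sampling terms that involve the spectral gaps of $R$. Their hypotheses include an off-diagonal decay of the covariance matrix and the condition $h^s\lesssim\lambda_L$. On a single mesh, no method can have a worst-case error below $h^s$, since the unit ball of $H^s$ contains functions of this $L^2$ norm whose data vanish. Independent samples, however, need not share a mesh. This raises the question of how accurately $R$ can be reconstructed at a given resolution, and whether the answer depends on the kind of data.

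We work in the following setting.

\begin{assumption}[Fields]\label{A1}
Let $\D=(0,1)^d$ and $s>0$. The field $\kappa$ belongs to the class $\K$ of centered Gaussian random elements of $H^s(\D)$ with $\E\norm{\kappa}_{H^s(\D)}^2\le1$.
\end{assumption}

In the notation of \cite{GLR}, this is the moment bound $C_{H^s}\le1$. We assume neither spectral gaps nor off-diagonal decay.

\begin{assumption}[Meshes and data]\label{A2}
Fix a degree $p$ and a shape parameter $0<\sigma\le(6d^{3/2})^{-1}$. The class $\mathbb T_h$ consists of all conforming simplicial triangulations $\T$ of $\overline\D$ whose largest element diameter satisfies $h_\T\ge h$ and whose elements each contain a ball of diameter $\sigma h_\T$. The data $N_\T f$ of a function $f$ are of one of three types, each with its own exponent $\mu$:
\begin{itemize}
\item[(N)] the values of $f$ at the Lagrange nodes of degree $p\ge1$, where $s>d/2$; here $\mu:=d$;
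\item[(D)] the $L^2$-projection of $f$ onto the discontinuous piecewise polynomials of degree at most $p$, where $p\ge0$; here $\mu:=2d+1$;
\item[(C)] the $L^2$-projection of $f$ onto the continuous piecewise polynomials of degree at most $p$, where $p\ge1$; here $\mu:=2d+3$.
\end{itemize}
\end{assumption}

Thus $h$ is the finest available resolution, and coarser meshes, as used in multilevel methods, are allowed. Let $\kappa_1,\dots,\kappa_M$ be independent copies of $\kappa$. A \emph{method} selects, for $m=1,\dots,M$, a mesh $\T_m\in\mathbb T_h$ and receives $N_{\T_m}\kappa_m$. The choice may depend measurably on the earlier data and on auxiliary randomness, but at most $J$ different meshes may occur. The method then returns a kernel $\widehat R$ of rank at most $L$. For a nonempty open set $\D_0\subset\D$, we study
\begin{equation}\label{eq:minimax}
e_{\D_0}(L,h,M,J):=\inf_{\text{methods}}\ \sup_{\kappa\in\K}\ \E\knorm{R-\widehat R}.
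\end{equation}
The data model of \cite{GLR} corresponds to $J=1$, while $J=M$ imposes no restriction.

Our central result is Theorem \ref{thm:main}. Put
\begin{equation}\label{eq:rho}
\rho(M,J):=J^{-\frac sd}+M^{-\frac{s}{2s+\mu}} .
\end{equation}
If $\overline{\D_0}\subset\D$ and $h$ is small, then
\begin{equation}\label{eq:intro}
e_{\D_0}(L,h,M,J)\asymp L^{-\frac{2s}d-\frac12}+M^{-\frac12}+h^s\rho(M,J)+h^{2s}
\end{equation}
holds for all $L,M,J$ in case (N) and for $d=1$. In cases (D) and (C) with $d\ge2$, it holds whenever $J\le h^{-d}$ or $M\le h^{-(2s+\mu)}$. In the remaining range, our upper and lower bounds differ at most by a factor $(\log 2M)^{2s}$.

The term $h^sJ^{-s/d}$ is the error of a single fine mesh with as many degrees of freedom as the $J$ coarse meshes together. The term $h^sM^{-s/(2s+\mu)}$ arises because the unresolved part of each sample acts as noise. It separates the three data types, which have the same rate on a single mesh. The term $h^{2s}$ arises because a shape-regular mesh cannot probe two very close locations at once. Our second result, Theorem \ref{thm:boundary}, shows that the restriction to the interior is necessary: for $\D_0=\D$, the discretization error has order $h^s$ for every $J$.

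The closest earlier results concern functional data observed at points with measurement noise. Cai and Yuan \cite{CY} showed for the mean that common and independent designs have different minimax rates. For the covariance, see Berger and Holzmann \cite{BH} for common designs and Yan and Yao \cite{YY} for independent random points. Such random points are not the nodes of a quasi-uniform mesh, and these works do not treat projections. Multilevel covariance estimators \cite{HHKS,Do} use several meshes, but their purpose is to save work, and their bias is governed by the finest level. In imaging, it is known that pixels of different sizes can be combined to resolve details below the pixel size \cite{FLFZ}. We know of no earlier determination of \eqref{eq:minimax} for a growing number of meshes. The case $J=1$ is elementary, and our contribution lies in the last two terms of \eqref{eq:intro}.

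The upper bound uses several known ideas. Averaging the Fourier transform of a polytope over rotations and dilations is a standard device in discrepancy theory \cite{Beck,BCT}. Deconvolution by compactly supported distributions goes back to work on the local Pompeiu problem \cite{BGY}; we need a version without loss in the Sobolev order. Our least squares argument follows \cite{KU,DKU}, and the final estimator has the form of the combination technique \cite{GSZ}.

The paper proceeds as follows. Section \ref{sec:prelim} collects notation and standard tools. Section \ref{sec:local} recovers a function locally from its integrals against moving copies of one finite element function. Section \ref{sec:upper} builds the meshes and the estimator, and Section \ref{sec:lower} contains the lower bounds. The main theorems are assembled in Section \ref{sec:main} and turned into conditions for a prescribed accuracy in Section \ref{sec:disc}. Section \ref{sec:concl} concludes.

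\section{Notation and basic facts}\label{sec:prelim}

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,s,p,\sigma$ and $\D_0$. The same holds for a small number $h_0>0$, and we always assume $h\le h_0$. We write $(\cdot,\cdot)$ for the $L^2$ inner product and its extension to distributions, $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}\,dx$, $\jap{\xi}=(1+|\xi|^2)^{1/2}$ and $(f\otimes g)(x,x')=f(x)g(x')$. Moreover, $\bar s=\lceil s\rceil$, $q=[-\frac12,\frac12]^d$, and $B_r$ is the ball of radius $r$ about the origin. For fractional $s$, $|\cdot|_{H^s}$ is the Slobodeckij seminorm. We set
\begin{equation}\label{eq:beta}
\beta:=\frac{\mu-d}{2},\qquad\text{so that } s+\beta>\frac d2\ \text{ in all three cases.}
\end{equation}

Let $\T\in\mathbb T_h$ and let $\theta_v$ be the piecewise linear hat function of a vertex $v$. An affine function with values in $[0,1]$ on a ball of diameter $\sigma h_\T$ has gradient at most $(\sigma h_\T)^{-1}$. Hence
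\begin{equation}\label{eq:hat}
|\theta_v(x)-\theta_v(x')|\le\frac{|x-x'|}{\sigma h_\T}\qquad\text{for all }x,x'\in\overline\D .
\end{equation}
In particular, distinct vertices are at least $\sigma h$ apart, and distinct Lagrange nodes of degree $p\ge1$ are at least $\sigma h/p$ apart. We regard $N_\T f$ as a vector in a Euclidean space of dimension $\lesssim h^{-d}$. Its norm $|N_\T f|$ is the $L^2(\D)$ norm in cases (D) and (C), and $|N_\T f|^2=h^d\sum_{\text{nodes}}f(x)^2$ in case (N). For inverse inequalities and the stability of Lagrange bases, see \cite{BS}.

The \emph{Kuhn triangulation} of $\R^d$ consists of the integer translates of the simplices $\{0\le x_{i_1}\le\dots\le x_{i_d}\le1\}$, where $(i_1,\dots,i_d)$ runs through all permutations. Each has diameter $\sqrt d$ and contains a ball of diameter $2/(2+(d-1)\sqrt2)\ge1/d$.

The rank constraint can be imposed at the very end, and without spectral gaps.

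\begin{lemma}[Truncation]\label{lem:trunc}
Let $\kappa\in\K$ and let $\widetilde R\in L^2(\D_0\times\D_0)$ be symmetric. Let $\widetilde R^{L}$ arise from the spectral expansion of $\widetilde R$ by keeping the (at most) $L$ largest positive eigenvalues. Then
\[
\knorm{R-\widetilde R^{L}}\lesssim\knorm{R-\widetilde R}+L^{-\frac{2s}d-\frac12}.
\]
\end{lemma}
\begin{proof}
Approximation of $\kappa$ by piecewise polynomials and the optimality of the KL basis give $\sum_{\ell>n}\lambda_\ell\lesssim n^{-2s/d}$. This implies the bound $\lambda_\ell\lesssim\ell^{-2s/d-1}$ of \cite{GL}. Thus the $L$-term truncation $R^L$ of $R$ has $L^2$ error $\lesssim L^{-2s/d-1/2}$. Since $\widetilde R^L$ is a nearest positive semidefinite kernel of rank at most $L$ to $\widetilde R$, we have $\norm{\widetilde R-\widetilde R^L}\le\norm{\widetilde R-R^L}$ in $L^2(\D_0\times\D_0)$. The triangle inequality finishes the proof.
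\end{proof}

We need the following extension of the sparsification theorem of \cite{BSS}, due to Cohen, Nelson and Woodruff \cite[Section 4]{CNW}.

\begin{theorem}\label{thm:cnw}
Let $u_1,\dots,u_m$ be vectors in a Euclidean space with $\norm{\sum_iu_iu_i^T}\le1$ and $\sum_i|u_i|^2\le n$, where $n\ge1$. For $0<\epsilon<1/2$ there are weights $w_i\ge0$, of which at most $Cn/\epsilon^2$ are nonzero, such that $\norm{\sum_i(w_i-1)u_iu_i^T}\le\epsilon$. Here $\norm{\cdot}$ is the operator norm and $C$ is an absolute constant.
\end{theorem}

Finally, we recall the \emph{two-point bound} \cite[Section 2.2 and Theorem 2.2]{Ts}. If two fields in $\K$ with covariances $R_\pm$ lead to laws of the observations whose Kullback--Leibler divergence is $\lesssim1$, then the expected error is $\gtrsim\knorm{R_+-R_-}$ for at least one of them.

\section{Local deconvolution: Continuous level}\label{sec:local}

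Let $\varphi$ be the Dirac measure at $0$ in case (N), the function $2^{-d}\mathbf 1_{[-1,1]^d}$ in case (D), and the hat function of the origin in the Kuhn triangulation in case (C). With $\vec 1=(1,\dots,1)$, this hat function is
\[
\big(1-\max\{0,x_1,\dots,x_d\}+\min\{0,x_1,\dots,x_d\}\big)_+=\int_0^1\mathbf 1_{[0,1]^d}(x+t\vec 1)\,dt .
\]
In each case $\varphi$ is even, has integral one and is supported in $[-1,1]^d$. Furthermore,
\begin{equation}\label{eq:box}
\hat\varphi(\xi)=\prod_{w\in W}\frac{\sin(w\cdot\xi)}{w\cdot\xi},
\end{equation}
where the list $W$ is empty, $(e_1,\dots,e_d)$ or $(e_1/2,\dots,e_d/2,\vec 1/2)$, respectively.

For $g=(a,O)\in\mathcal G:=[1,2]\times SO(d)$, let $\varphi_g(x)=a^{-d}\varphi(O^Tx/a)$, so that $\hat\varphi_g(\xi)=\hat\varphi(aO^T\xi)$. We equip $\mathcal G$ with the probability measure $dg=\omega(a)\,da\,dO$. Here $dO$ is the Haar measure, and the density $\omega\in C_c^\infty(1,2)$ is positive on $[\frac54,\frac74]$.

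\begin{lemma}[Average decay]\label{lem:decay}
The function $m(\xi):=\int_{\mathcal G}\hat\varphi_g(\xi)^2\,dg$ satisfies $m(\xi)\asymp\jap\xi^{-2\beta}$ and $|\partial^\alpha m(\xi)|\le C_\alpha\jap\xi^{-2\beta-|\alpha|}$ for all multi-indices $\alpha$.
\end{lemma}
\begin{proof}
In case (N) we have $m=1$. In the other cases, $m$ is smooth, and it is positive by \eqref{eq:box}. It thus suffices to consider large $r=|\xi|$. Polar coordinates give
\[
m(\xi)=r^{-d}\int_{\R^d}\tilde\omega(|\zeta|/r)\,\hat\varphi(\zeta)^2\,d\zeta,\qquad\tilde\omega(a)=c_d\,a^{1-d}\omega(a).
\]
This formula can be differentiated in $r$. Therefore all claims follow from
\begin{equation}\label{eq:shell}
\int_{|\zeta|\ge r}\hat\varphi^2\lesssim r^{d-2\beta}\qquad\text{and}\qquad\int_{\frac54r\le|\zeta|\le\frac74r}\hat\varphi^2\gtrsim r^{d-2\beta},
\end{equation}
where $d-2\beta$ equals $-1$ in case (D) and $-3$ in case (C).

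If $u$ is a fixed linear combination of indicator functions of simplices, then $\norm{u(\cdot+y)-u}_{L^2}^2\lesssim|y|$. Averaging over $|y|\le1/r$ and using Plancherel's identity, we get $\int_{|\zeta|\ge r}|\hat u|^2\lesssim1/r$. The choices $u=\varphi$ in case (D) and $u=\partial_i\varphi$ in case (C) prove the first bound in \eqref{eq:shell}.

For the second bound, consider the points of the shell with $\zeta_1\in[1,2]+2\pi\Z$ and $\sum_{i\ge2}|\zeta_i|\le1/10$. They form a set of measure $\gtrsim r$. On this set, \eqref{eq:box} gives $\hat\varphi^2\gtrsim r^{-2}$ in case (D) and $\hat\varphi^2\gtrsim r^{-4}$ in case (C).
\end{proof}

Division by $m$ would yield a nonlocal reconstruction. The next lemma achieves the same stability with compact supports.

\begin{lemma}[Compactly supported deconvolution]\label{lem:bezout}
There are $r_0>0$ and real distributions $u_g$, $g\in\mathcal G$, supported in $B_{r_0}$, such that $\hat u_g(\xi)$ is continuous in $(g,\xi)$, grows at most polynomially in $\xi$ uniformly in $g$, and
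\[
\int_{\mathcal G}\hat u_g(\xi)\hat\varphi_g(\xi)\,dg=1,\qquad\int_{\mathcal G}|\hat u_g(\xi)|^2\,dg\lesssim\jap\xi^{2\beta}\qquad\text{for all }\xi\in\R^d .
\]
\end{lemma}
\begin{proof}
In case (N) we take the Dirac measure. Otherwise, let $n\ge1$ be the length of $W$.

We first construct distributions $b_g$ that have all stated properties except for the final bound. For $\xi\in\mathbb C^d$, let
\[
F(a,\xi):=a^n\hat\varphi(a\xi)=\prod_{w\in W}\frac{\sin(a\,w\cdot\xi)}{w\cdot\xi}.
\]
Expanding the sines into exponentials shows that $F$ is annihilated by the operator
\[
\prod_{\epsilon\in\{\pm1\}^n}\Big(\partial_a-i\sum_{w\in W}\epsilon_w\,w\cdot\xi\Big).
\]
This is clear if all $w\cdot\xi$ are nonzero, and it extends to all $\xi$ by continuity. Hence $Y=(\partial_a^jF)_{0\le j<2^n}$ solves $\partial_aY=\mathbf C(\xi)Y$ with a companion matrix $\mathbf C(\xi)$. Its entries are polynomials in $\xi$, and its eigenvalues are $i\sum_w\epsilon_w\,w\cdot\xi$. We have $Y(0)=e^{-a\mathbf C(\xi)}Y(a)$, $\partial_a^nF(0,\xi)=n!$ and $n<2^n$. Therefore
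\[
n!=\sum_{0\le j<2^n}X_j(a,\xi)\,\partial_a^jF(a,\xi),\qquad X_j(a,\xi):=\big(e^{-a\mathbf C(\xi)}\big)_{n,j}.
\]
We multiply by a function $\omega_0\in C_c^\infty(\frac54,\frac74)$ of integral one and integrate by parts in $a$. This gives
\[
1=\int\hat b(a,\xi)\,\hat\varphi(a\xi)\,\omega(a)\,da,\qquad\hat b(a,\xi):=\frac{a^n}{n!\,\omega(a)}\sum_j(-\partial_a)^j\big(\omega_0(a)X_j(a,\xi)\big),
\]
with $\hat b=0$ for $a$ outside the support of $\omega_0$. For a $\nu\times\nu$ matrix $\mathbf A$ whose eigenvalues have real part at most $\alpha$, the Schur form yields $\norm{e^{\mathbf A}}\le e^\alpha\sum_{j<\nu}\norm{\mathbf A}_F^j$, where $\norm{\cdot}_F$ is the Frobenius norm; see \cite{VL}. Thus $\hat b(a,\cdot)$ is entire and satisfies $|\hat b(a,\xi)|\le C(1+|\xi|)^Ce^{C|\operatorname{Im}\xi|}$ uniformly in $a$. By the Paley--Wiener--Schwartz theorem, $\hat b_g(\xi):=\hat b(a,O^T\xi)$ is the Fourier transform of a distribution supported in a fixed ball. By construction, $\int\hat b_g\hat\varphi_g\,dg=1$.

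Next, Lemma \ref{lem:decay} shows that $1/m$ is a symbol of order $2\beta$. Its inverse Fourier transform therefore agrees with a Schwartz function outside any neighborhood of the origin \cite[Chapter VI, \S4]{St}. Multiplying it by a smooth cutoff, we obtain a compactly supported distribution $E$ such that $\hat E-1/m$ is a Schwartz function. Define
\[
\hat u_g:=\hat E\,\hat\varphi_g+(1-\hat Em)\,\hat b_g .
\]
Since $m$ is the Fourier transform of the compactly supported function $\int\varphi_g*\varphi_g\,dg$, all $u_g$ are supported in a fixed ball. Moreover, $\int\hat u_g\hat\varphi_g\,dg=\hat Em+1-\hat Em=1$. As $1-\hat Em$ decays faster than any power, we have $\int|\hat u_g|^2\,dg\lesssim|\hat E|^2m+1\lesssim\jap\xi^{2\beta}$. Passing to the real part of $u_g$ preserves all these properties.
\end{proof}

\subsection{Recovery from finitely many functionals}

Put $r_1:=r_0+\sqrt d+1$, $r_2:=r_1+2\sqrt d+1$ and $U:=(-r_2,r_2)^d$. Let $\Gamma:=\mathcal G\times B_{r_1}$ carry the product $dt$ of $dg$ and the uniform distribution. For $t=(g,y)\in\Gamma$, we define
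\[
\Lambda_t(f):=\big(f,\varphi_g(\cdot-y)\big)=(f*\varphi_g)(y).
\]
These functionals are supported in a fixed compact subset of $U$ and are uniformly bounded on $H^s(U)$.

\begin{proposition}\label{prop:local}
For every integer $k\ge1$ there are $n_k\lesssim k^d$ parameters $t_j\in\Gamma$, weights $\pi_j>0$ with $\sum_j\pi_j=1$, and functions $\Phi_j\in L^2(q)$ such that
\begin{align}
\Big\|f-\sum_{j=1}^{n_k}\pi_j\Lambda_{t_j}(f)\,\Phi_j\Big\|_{L^2(q)}&\lesssim k^{-s}\norm f_{H^s(U)}\qquad\text{for all }f\in H^s(U),\label{eq:loc1}\\
\sum_{j=1}^{n_k}\pi_j\norm{\Phi_j}_{L^2(q)}^2&\lesssim k^\mu.\label{eq:loc2}
\end{align}
\end{proposition}
\begin{proof}
By extension, we may work with $f\in H:=H^s(\R^d)$. Define $T:H\to L^2(\Gamma)$ by $Tf(t)=\Lambda_t(f)$. We split the proof into three steps.

\emph{Step 1: A regularized inverse of $T$.} Let $\chi\in C_c^\infty(B_1)$ have integral one and vanishing moments of orders $1,\dots,\bar s$, and let $\chi_k=k^d\chi(k\,\cdot)$. For $F\in L^2(\Gamma)$, extended by zero in $y$, set
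\[
SF:=\Big(\int_{\mathcal G}\chi_k*u_g*F(g,\cdot)\,dg\Big)\Big|_q .
\]
Plancherel's identity, the Cauchy--Schwarz inequality in $g$ and Lemma \ref{lem:bezout} bound the norm of $S:L^2(\Gamma)\to L^2(q)$ by a multiple of $\sup_\xi|\hat\chi(\xi/k)|\jap\xi^\beta$. On $q$, the convolution involves only points $y\in B_{r_1}$, so $STf=\chi_k*f$ there. Consequently,
\begin{equation}\label{eq:S}
\norm S\lesssim k^\beta,\qquad\norm{f-STf}_{L^2(q)}\lesssim k^{-s}\norm f_H .
\end{equation}
As $k$ is arbitrary, $T$ has infinite rank.

\emph{Step 2: Selection of the parameters.} Lemma \ref{lem:decay} gives $\norm{Tf}_{L^2(\Gamma)}\lesssim\norm f_{H^{-\beta}(\R^d)}$. Also, $Tf$ does not change if $f$ is multiplied by a suitable cutoff in $C_c^\infty(U)$. Thus $T$ factors through the embedding $H^s\to H^{-\beta}$ of periodic Sobolev spaces on $U$, and its singular values satisfy $\varsigma_i\lesssim i^{-(s+\beta)/d}$.

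Let $n=k^d$ and $\gamma=k^{-s-\beta}$. Let $v_1,\dots,v_n\in H$ be the leading right singular vectors and let $\mathbf b(t)=(\Lambda_t(v_i)/\varsigma_i)_{i\le n}$. The components of $\mathbf b$ are orthonormal in $L^2(\Gamma)$. Let $Q$ be the orthogonal projection onto the complement of $v_1,\dots,v_n$ in $H$, and let $z_t\in H$ represent the functional $\Lambda_t\circ Q$. By \eqref{eq:beta},
\[
\int_\Gamma(f,z_t)_H^2\,dt=\norm{TQf}_{L^2(\Gamma)}^2\lesssim\gamma^2\norm f_H^2,\qquad\int_\Gamma\norm{z_t}_H^2\,dt=\sum_{i>n}\varsigma_i^2\lesssim n\gamma^2 .
\]
Consider the bounded family $V(t)=(1,\mathbf b(t),z_t/\gamma)\in\R\oplus\R^n\oplus H$. The positive operator $\int_\Gamma V\otimes V\,dt$ has norm $\lesssim1$ and trace $\lesssim n$. By the law of large numbers in the Hilbert--Schmidt norm, some finite average of operators $V(t)\otimes V(t)$ lies within distance $1/4$ of it and has trace $\lesssim n$. We apply Theorem \ref{thm:cnw}, after a rescaling, to these finitely many vectors. This yields $n_k\lesssim n$ parameters $t_j$ and weights $w_j>0$ with
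\[
\Big\|\sum_jw_jV(t_j)\otimes V(t_j)-\int_\Gamma V\otimes V\,dt\Big\|\le\frac12 .
\]
The three diagonal blocks show that
\begin{equation}\label{eq:blocks}
\bar w:=\sum_jw_j\le\frac32,\qquad\mathbf G:=\sum_jw_j\mathbf b(t_j)\mathbf b(t_j)^T\ge\frac12I,\qquad\sum_jw_j\Lambda_{t_j}(Qf)^2\lesssim\gamma^2\norm f_H^2 .
\end{equation}

\emph{Step 3: Least squares.} Put $F_j:=\mathbf b(t_j)^T\mathbf G^{-1}\mathbf b(\cdot)\in L^2(\Gamma)$ and $\widetilde Tf:=\sum_jw_j\Lambda_{t_j}(f)F_j$. This is the weighted least squares fit of $Tf$ by the components of $\mathbf b$. Hence $\widetilde T=T$ on the span of $v_1,\dots,v_n$, and
\[
\norm{\widetilde TQf}_{L^2(\Gamma)}^2\le\norm{\mathbf G^{-1}}\sum_jw_j\Lambda_{t_j}(Qf)^2 .
\]
With \eqref{eq:blocks}, we obtain $\norm{Tf-\widetilde Tf}_{L^2(\Gamma)}\lesssim\gamma\norm f_H$. Now let $\pi_j:=w_j/\bar w$ and $\Phi_j:=\bar w\,SF_j$. The sum in \eqref{eq:loc1} equals $S\widetilde Tf$, so \eqref{eq:loc1} follows from \eqref{eq:S} and $k^\beta\gamma=k^{-s}$. Finally,
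\[
\sum_j\pi_j\norm{\Phi_j}_{L^2(q)}^2\lesssim k^{2\beta}\sum_jw_j|\mathbf G^{-1}\mathbf b(t_j)|^2=k^{2\beta}\tr\mathbf G^{-1}\le2k^{2\beta+d}=2k^\mu.\qedhere
\]
\end{proof}

\section{Approximation of the covariance kernel on varying meshes}\label{sec:upper}

Throughout this section, $\overline{\D_0}\subset\D$.

\subsection{Construction of the meshes}

We first show that each functional $\Lambda_t$ can be measured after a local deformation of the Kuhn triangulation.

\begin{lemma}\label{lem:mesh}
There is an integer $n_0\ge r_2$ such that, for every $t=(a,O,y)\in\Gamma$, the cube $[-n_0,n_0]^d$ has a conforming triangulation $\T_t$ with the following properties.
\begin{itemize}
\item[(i)] It coincides with the Kuhn triangulation in the layer of unit cubes along the boundary.
\item[(ii)] Every element has diameter at most $3\sqrt d$ and contains a ball of diameter $1/(2d)$.
\item[(iii)] It contains $aOK+y$ for every Kuhn simplex $K\subset[-1,1]^d$.
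\end{itemize}
In particular, $\Lambda_t(f)$ is determined by the data of $f$ on any mesh that contains $\T_t$.
\end{lemma}
\begin{proof}
Write $aO=e^X$ with $X=(\log a)I+X_0$, where $X_0$ is skew-symmetric and $\norm{X_0}\le\pi$. Fix a smooth $\tau_0:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For small $\epsilon>0$, let
\[
\tau(x)=\tau_0(\epsilon\log\jap x),\qquad\Psi(x)=e^{\tau(x)X}x+\tau(x)y .
\]
Then $\Psi(x)=aOx+y$ on $[-1,1]^d$, and $\Psi$ is the identity outside a ball that depends only on $\epsilon$. Since $|\nabla^j\tau(x)|\lesssim\epsilon\jap x^{-j}$ for $j=1,2$, we have
\[
D\Psi=e^{\tau X}+O(\epsilon),\qquad D^2\Psi=O(\epsilon),
\]
uniformly in $x$ and $t$. All singular values of $e^{\tau X}$ equal $a^\tau\in[1,2]$. By Hadamard's global inverse function theorem, $\Psi$ is a diffeomorphism of $\R^d$, and it changes distances by factors between $1-O(\epsilon)$ and $2+O(\epsilon)$.

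Let $\widetilde\Psi$ be the piecewise affine interpolant of $\Psi$ on the Kuhn triangulation. The difference $\widetilde\Psi-\Psi$ has Lipschitz constant $O(\epsilon)$. For a fixed small $\epsilon$, the map $\widetilde\Psi$ is therefore a homeomorphism of $\R^d$ with
\[
\tfrac12|x-x'|\le|\widetilde\Psi(x)-\widetilde\Psi(x')|\le3|x-x'| .
\]
It is the identity outside $(1-n_0,n_0-1)^d$ if $n_0$ is large. The images of the Kuhn simplices in $[-n_0,n_0]^d$ thus form a triangulation with (i)--(iii).

By (iii), the point $y$ is a vertex, which settles the last claim in case (N). In the other cases, (iii) shows that $\varphi_g(\cdot-y)$ belongs to the finite element space. Hence $f$ and its projection have the same inner product with it.
\end{proof}

Let $\eta:=1/\lfloor1/h\rfloor\in[h,2h]$ and let $\T_*$ be the Kuhn triangulation of $\overline\D$ with spacing $\eta$. For $z\in\Z^d$, write $q_z=\eta(z+q)$ and $f_z(x)=f(\eta(z+x))$. Let $Z$ be the set of all $z$ for which $q_z$ meets $\D_0$. With the period $P:=2n_0+\bar s+4$ and the \emph{colors} $c\in\{1,\dots,P\}^d$, we define
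\[
Z_c:=Z\cap(c+P\Z^d),\qquad\mathcal E_c:=\D_0\cap\bigcup_{z\in Z_c}q_z,\qquad U_1:=(-2P,2P)^d .
\]
We take $h_0$ so small that $\eta(z+U_1)\subset\D$ for all $z\in Z$.

Fix $k\ge1$ and the objects of Proposition \ref{prop:local}. The mesh $\T_{c,j}$ arises from $\T_*$ by inserting $\eta(z+\T_{t_j})$ into each of the disjoint cubes $\eta(z+[-n_0,n_0]^d)$, $z\in Z_c$. By Lemma \ref{lem:mesh} and our bound on $\sigma$, the meshes $\T_*$ and $\T_{c,j}$ belong to $\mathbb T_h$.

\subsection{Spatial approximation}

Proposition \ref{prop:local} recovers a function only on average over the meshes. The product of two such reconstructions from the same mesh need not have the correct average. We therefore also construct a coarse reconstruction that is \emph{the same} on all meshes of one color. It uses only elements that are never moved.

Given a color $c$ and any $z\in Z$, let $z'$ be the unique point of $c+P\Z^d$ in $z+\{0,\dots,P-1\}^d$. Consider the numbers
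\begin{equation}\label{eq:anchor}
\big(f(\eta\,\cdot),\varphi(\cdot-z'-i)\big),\qquad i\in\{n_0+2,\dots,n_0+2+\bar s\}^d .
\end{equation}
They involve only the cube $\eta(z'+[n_0+1,n_0+\bar s+3]^d)$, on which every $\T_{c,j}$ agrees with $\T_*$. So they can be computed from the data on $\T_*$ and from the data on each $\T_{c,j}$. Let $p_{c,z}f$ be the polynomial of degree at most $\bar s$ in each variable that has the same values \eqref{eq:anchor} as $f$. It exists and is unique, because convolution with $\varphi$ is a bijection of this polynomial space and tensor product interpolation is unisolvent.

The map $f_z\mapsto(p_{c,z}f)_z$ is one of finitely many bounded projections on $H^s(U_1)$, and it reproduces all polynomials of degree at most $\bar s$. The Bramble--Hilbert lemma (see \cite{DS} for fractional $s$), scaling and the bounded overlap of the cubes $z+U_1$ give
\begin{equation}\label{eq:BH}
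\eta^d\sum_{z\in Z}\norm{(f-p_{c,z}f)_z}_{H^s(U_1)}^2\lesssim\eta^d\sum_{z\in Z}|f_z|_{H^s(U_1)}^2\lesssim h^{2s}\norm f_{H^s(\D)}^2 .
\end{equation}
We now define $\mathcal B_cf$ on $\D_0$ and $\mathcal A_{c,j}f$ on $\mathcal E_c$ by
\begin{align*}
\mathcal B_cf&:=p_{c,z}f&&\text{on }q_z,\ z\in Z,\\
\mathcal A_{c,j}f&:=p_{c,z}f+\Lambda_{t_j}\big((f-p_{c,z}f)_z\big)\,\Phi_j(\cdot/\eta-z)&&\text{on }q_z,\ z\in Z_c,
\end{align*}
and we set $\mathcal A_c:=\sum_j\pi_j\mathcal A_{c,j}$. The data on $\T_{c,j}$ determine $\mathcal A_{c,j}f$ and $\mathcal B_cf$, and the data on $\T_*$ determine $\mathcal B_cf$ for all colors.

\begin{lemma}\label{lem:spatial}
If $\norm f_{H^s(\D)}\le1$, then
\[
\norm{f-\mathcal B_cf}_{L^2(\D_0)}\lesssim h^s,\qquad\norm{f-\mathcal A_cf}_{L^2(\mathcal E_c)}\lesssim(h/k)^s,\qquad\norm{\mathcal A_{c,j}f}_{L^2(\mathcal E_c)}\lesssim1+h^s\norm{\Phi_j}_{L^2(q)} .
\]
\end{lemma}
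\begin{proof}
The first bound is contained in \eqref{eq:BH}. For the second, apply \eqref{eq:loc1} to $(f-p_{c,z}f)_z$ and sum the squares over $z\in Z_c$ by means of \eqref{eq:BH}. The third follows from the first, the uniform boundedness of $\Lambda_t$ and \eqref{eq:BH}.
\end{proof}

\subsection{Covariance estimation from samples}

Let $M':=\lfloor M/(2P^d+1)\rfloor$ and suppose that
\begin{equation}\label{eq:budget}
n_k\le M'\qquad\text{and}\qquad1+P^dn_k\le J .
\end{equation}
We observe $M'$ samples on $\T_*$ and $\lceil\pi_jM'\rceil$ samples on each $\T_{c,j}$. This takes at most $J$ meshes and at most $M'+P^d(M'+n_k)\le M$ samples. Any remaining samples are taken on $\T_*$ and discarded. Let $\widehat\E_*$ and $\widehat\E_{c,j}$ denote the averages over the respective samples. For $x\in\mathcal E_c$ and $x'\in\mathcal E_{c'}$, we define
\begin{equation}\label{eq:estimator}
\widetilde R(x,x'):=\widehat C_c(x,x')+\widehat C_{c'}(x',x)-\widehat\E_*\big[\mathcal B_{c'}\kappa(x)\,\mathcal B_c\kappa(x')\big],
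\end{equation}
where $\widehat C_c:=\sum_j\pi_j\widehat\E_{c,j}[\mathcal A_{c,j}\kappa\otimes\mathcal B_c\kappa]$. The kernel $\widetilde R$ is symmetric.

\begin{proposition}\label{prop:upper}
Under \eqref{eq:budget}, every $\kappa\in\K$ satisfies
\[
\E\knorm{R-\widetilde R}\lesssim h^{2s}+(h/k)^s+M^{-\frac12}\big(1+h^sk^{\frac\mu2}\big).
\]
\end{proposition}
\begin{proof}
The number of colors is bounded, so we may consider a single set $\mathcal E_c\times\mathcal E_{c'}$. Expanding the products shows that the bias on this set is
\[
R-\E\widetilde R=\E\big[(\kappa-\mathcal B_{c'}\kappa)\otimes(\kappa-\mathcal B_c\kappa)+(\kappa-\mathcal A_c\kappa)\otimes\mathcal B_c\kappa+\mathcal B_{c'}\kappa\otimes(\kappa-\mathcal A_{c'}\kappa)\big].
\]
By Lemma \ref{lem:spatial}, its $L^2$ norm is $\lesssim h^{2s}+(h/k)^s$. Since $\kappa$ is Gaussian, $\E\norm\kappa_{H^s}^4\le3$. Independence, Lemma \ref{lem:spatial} and \eqref{eq:loc2} therefore give
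\[
\E\norm{\widehat C_c-\E\widehat C_c}_{L^2(\mathcal E_c\times\D_0)}^2\lesssim\sum_j\frac{\pi_j^2}{\pi_jM'}\big(1+h^{2s}\norm{\Phi_j}_{L^2(q)}^2\big)\lesssim\frac{1+h^{2s}k^\mu}{M}.
\]
The same holds for $\widehat C_{c'}$, and the last term of \eqref{eq:estimator} has variance $\lesssim1/M$.
\end{proof}

\section{Lower bounds for arbitrary choices of the meshes}\label{sec:lower}

Fix disjoint closed cubes $Q_1,Q_2\subset\D_0$ and a smooth function $g_0$ supported in $Q_2$ with $\norm{g_0}_{H^s}=1/4$. Fix also a smooth function $\psi$ with support in the interior of $q$ and $\norm\psi_{L^2}=1$ that is orthogonal to all polynomials of degree at most $p$. For small $\delta>0$, let
\begin{equation}\label{eq:bumps}
\psi_i=\delta^{-d/2}\psi(\cdot/\delta-z_i),\qquad i=1,\dots,n,\qquad n\asymp\delta^{-d},
\end{equation}
where $z_i$ runs through the points of $\Z^d$ with $\delta(z_i+q)\subset Q_1$. These functions are orthonormal and satisfy $\norm{\sum_ia_i\psi_i}_{H^s}\lesssim\delta^{-s}|a|$. For integer $s$ this follows from the disjointness of the supports, and in general by interpolation. In this section, $\xi$ and its indexed versions denote independent standard normal variables.

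\subsection{A field that acts as noise on every mesh}

\begin{lemma}\label{lem:mask}
There is a centered Gaussian field $\zeta$, depending on $h$, with $\E\norm\zeta_{H^s(\D)}^2\le1/4$ such that the covariance operator $\Sigma_\T$ of $N_\T\zeta$ satisfies $\Sigma_\T\gtrsim h^{2s+d}I$ for all $\T\in\mathbb T_h$.
\end{lemma}
\begin{proof}
Let $\chi\in C_c^\infty((-1,1)^d)$ be nonnegative with $\chi\ge1$ on $q$. For a small constant $\epsilon$, let $b=\epsilon h$ and $\chi_z=\chi(\cdot/b-z)$. We set $\zeta=c_0b^s\sum_{z\in\Z^d}\xi_z\chi_z$ on $\overline\D$. There are $\lesssim b^{-d}$ nonzero terms, and $\norm{\chi_z}_{H^s}^2\lesssim b^{d-2s}$. So the moment bound holds for a small constant $c_0$.

In case (N), the nodes are $\sigma h/p$-separated. For small $\epsilon$, the nodal values of $\zeta$ are thus independent. Their variances are $\gtrsim h^{2s}$, which is the claim in our normalization of the data norm.

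In the other cases, let $v$ be a finite element function and $K\in\T$. Let $K'$ be the copy of $K$ shrunk by the factor $1/2$ about its incenter, and let $Z_K$ consist of all $z$ for which $b(z+q)$ meets $K'$. For small $\epsilon$, the supports of $\chi_z$, $z\in Z_K$, lie in the interior of $K$. By an inverse inequality, the mean $v_z=(v,\chi_z)/\int\chi_z$ differs from $v$ on $b(z+q)$ by at most $C\epsilon|K|^{-1/2}\norm v_{L^2(K)}$. Hence, with constants independent of $\epsilon$,
\[
\norm v_{L^2(K)}^2\lesssim\norm v_{L^2(K')}^2\lesssim b^d\sum_{z\in Z_K}v_z^2+\epsilon^2\norm v_{L^2(K)}^2 .
\]
We fix $\epsilon$ so that the last term can be absorbed, and we sum over $K$. This yields
\[
\E(\zeta,v)^2=c_0^2b^{2s}\sum_z(v,\chi_z)^2\gtrsim h^{2s+d}\norm v_{L^2(\D)}^2.\qedhere
\]
\end{proof}

\subsection{Dependence on the number of meshes and samples}

The next lemma bounds the total sensitivity of a mesh to details of size $\delta$. It explains why $\mu$ depends on the continuity of the elements and not on their degree.

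\begin{lemma}\label{lem:trace}
For $\delta\le h$ and all $\T\in\mathbb T_h$, we have $\sum_{i=1}^n|N_\T\psi_i|^2\lesssim h^{-d}(\delta/h)^{\mu-2d}$.
\end{lemma}
\begin{proof}
In case (N), each of the $\lesssim h^{-d}$ nodes lies in at most one support. The sum is thus $\lesssim\delta^{-d}$, as claimed.

In the other cases, write $H=h_\T$ and let $(u_\nu)$ be the Lagrange basis multiplied by $H^{-d/2}$. Its $L^2$ stability gives $|N_\T f|^2\lesssim\sum_\nu(f,u_\nu)^2$. By the vanishing moments, $N_\T\psi_i=0$ unless the cube $\delta(z_i+q)$ meets a facet of $\T$. There are $\lesssim H^{-d}(H/\delta)^{d-1}$ such indices $i$, and for each of them only boundedly many $(\psi_i,u_\nu)$ are nonzero.

In case (D), we have $|(\psi_i,u_\nu)|\le\norm{\psi_i}_{L^1}\norm{u_\nu}_{L^\infty}\lesssim(\delta/H)^{d/2}$. In case (C), $u_\nu$ has Lipschitz constant $\lesssim H^{-d/2-1}$. Subtracting a constant from it then gives $|(\psi_i,u_\nu)|\lesssim(\delta/H)^{d/2+1}$. The sum is therefore $\lesssim H^{-d}(\delta/H)$ or $\lesssim H^{-d}(\delta/H)^3$, respectively. Since $H\ge h$, the claim follows.
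\end{proof}

\begin{proposition}\label{prop:lower1}
We have $e_{\D_0}(L,h,M,J)\gtrsim h^s\rho(M,J)$.
\end{proposition}
\begin{proof}
Fix a method. Let $k=C_0\min\{J^{1/d},M^{1/(2s+\mu)}\}$ with a large constant $C_0$, and let $\delta=h/k$ in \eqref{eq:bumps}. For $a\in\R^n$, consider
\[
\kappa_a=\xi\Big(g_0+\tau\sum_{i=1}^na_i\psi_i\Big)+\zeta,\qquad\tau=c_1\delta^sn^{-1/2},
\]
where $\zeta$ is the field of Lemma \ref{lem:mask}, independent of $\xi$. We choose $c_1$, independently of $C_0$, such that $\kappa_a\in\K$ whenever $|a|\le2\sqrt n$. On $Q_1\times Q_2$, the covariance $R_a$ is the sum of $\tau\sum_ia_i\psi_i\otimes g_0$ and the covariance of $\zeta$. We subtract the latter from $\widehat R$ and project onto the orthogonal functions $\psi_i\otimes g_0$. This gives an estimate $\hat a$ with
\begin{equation}\label{eq:reduction}
\knorm{R_a-\widehat R}\gtrsim\tau|a-\hat a| .
\end{equation}

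Now let $a$ be a standard normal vector. We condition on the data, on the auxiliary randomness, and on the values $\xi_1,\dots,\xi_M$ of $\xi$ in the $M$ samples. Each $\T_m$ is a function of the auxiliary randomness and the earlier data. The likelihood is therefore a product of Gaussian densities with covariances $\Sigma_{\T_m}$ and with means that are affine in $a$. Thus the conditional law of $a$ is Gaussian with covariance $(I+\mathbf F)^{-1}$, where
\[
\mathbf F=\tau^2\sum_{m=1}^M\xi_m^2\,\mathbf N_{\T_m}^*\Sigma_{\T_m}^{-1}\mathbf N_{\T_m},\qquad\mathbf N_\T a:=\sum_ia_iN_\T\psi_i .
\]
At most $J$ different meshes occur, and we have $n\asymp(k/h)^d$ and $\tau^2\asymp(h/k)^{2s+d}$. Together with Lemmas \ref{lem:mask} and \ref{lem:trace}, this gives
\[
\rank\mathbf F\lesssim Jh^{-d}\asymp nJk^{-d},\qquad\tr\mathbf F\lesssim k^{-2s-d}h^{-d}k^{2d-\mu}\sum_m\xi_m^2\asymp nk^{-2s-\mu}\sum_m\xi_m^2 .
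\]
The event $\sum_m\xi_m^2\le2M$ has probability at least $1/2$. On this event, $\min\{\rank\mathbf F,\tr\mathbf F\}\le n/2$ if $C_0$ is large. Then at most $n/2$ eigenvalues of $\mathbf F$ exceed one, so at least $n/2$ eigenvalues of the conditional covariance are $\ge1/2$. By Anderson's inequality, the conditional probability of $|a-\hat a|^2\le n/8$ is then at most $\mathbb P(\chi^2_{\lceil n/2\rceil}\le n/4)$. This is at most $1/4$, since $n$ is large.

As $\mathbb P(|a|>2\sqrt n)\le1/4$, we conclude that
\[
\mathbb P\big(|a-\hat a|^2>n/8,\ |a|\le2\sqrt n\big)\ge\tfrac12\cdot\tfrac34-\tfrac14=\tfrac18 .
\]
By \eqref{eq:reduction}, the expected error for some $\kappa_a\in\K$ is $\gtrsim\tau\sqrt n\asymp(h/k)^s\asymp h^s\rho(M,J)$.
\end{proof}

\subsection{The obstruction near the diagonal}

We now construct two functions such that no mesh sees both of them well.

\begin{lemma}\label{lem:pair}
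For every integer $k\ge\bar s$ there are smooth functions $f_1,f_2$ with disjoint supports in $\D_0$ such that $\norm{f_i}_{H^s}\le1/4$, $\norm{f_i}_{L^2}\gtrsim(h/k)^s$ and
\[
\min\{|N_\T f_1|,|N_\T f_2|\}\lesssim h^se^{-k}\qquad\text{for all }\T\in\mathbb T_h .
\]
In case (N) and for $d=1$, one can achieve $\norm{f_i}_{L^2}\gtrsim h^s$ with this minimum equal to zero.
\end{lemma}
\begin{proof}
Let $\delta=\epsilon h$ with a small constant $\epsilon\le\sigma$. In case (N) and for $d=1$, we take two neighboring functions \eqref{eq:bumps} and multiply them by a small multiple of $\delta^s$. By the separation of nodes and vertices, the convex hull of one of the two supports contains no node (in case (N)) or no vertex (for $d=1$). The data of this function vanish.

Now consider cases (D) and (C) with $d\ge2$. For a face $F$ of $\T$ of any dimension $0,\dots,d$, let $e_F$ be the orthogonal projection of $e_1$ onto the direction space of $F$. We call $F$ \emph{critical} if $|e_F|\le\epsilon$. In particular, all vertices are critical. Let $B^{(1)},B^{(2)}\subset\D_0$ be balls of radius $\delta$ with centers $x^{(1)}$ and $x^{(2)}=x^{(1)}+4\delta e_1$.

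We claim that one of the balls meets no critical face. Suppose that $x\in F\cap B^{(1)}$ and $x'\in F'\cap B^{(2)}$ with $F$ and $F'$ critical. If $v$ is a vertex of $F$ but not of $F'$, then $\theta_v(x')=0$, and \eqref{eq:hat} gives $\theta_v(x)\le6\delta/(\sigma h_\T)$. These barycentric coordinates of $x$ have sum at most $C_1\delta/h_\T$ with $C_1=6(d+1)/\sigma$, which is less than one for small $\epsilon$. Deleting them and renormalizing the others produces a point $z\in F\cap F'$ with $|x-z|\le C_1\delta$. Consequently,
\[
2\delta\le e_1\cdot(x'-x)\le|e_{F'}|\,|x'-z|+|e_F|\,|x-z|\le\epsilon(2C_1+6)\delta .
\]
This is false for small $\epsilon$, which proves the claim. We now fix $\epsilon$.

By \cite[Theorem 1.4.2]{Ho}, there is a function $\chi\in C_c^\infty(B_1)$, depending on $k$ and equal to one on $B_{1/2}$, whose derivatives of order $j\le k$ in unit directions are bounded by $(C_2k)^j$. Let $u(x)=\chi(x)\cos(\nu x_1)$ with $\nu=C_3k$, where $C_3$ is a large constant chosen below. Then $\norm u_{L^2}\asymp1$ and $\norm u_{H^s}\lesssim k^s$. For a small constant $c_2$, the functions
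\[
f_i=c_2(\delta/k)^s\delta^{-d/2}\,u\big((\cdot-x^{(i)})/\delta\big)
\]
have the required norms.

Suppose that $B^{(i)}$ meets no critical face, and rescale so that this ball becomes $B_1$. Let $K$ be a rescaled element and let $v$ be a polynomial of degree at most $p$. As $K$ contains a ball of diameter one, $v$ and all its derivatives are $\lesssim\norm v_{L^2(K)}$ on $K$. The derivatives of $\chi v$ of order at most $k$ in unit directions are therefore $\lesssim(C_2k+1)^k\norm v_{L^2(K)}$ on $K$. For a noncritical face $F$ of $K$, $e=e_F/|e_F|$ and $G\in C_c^\infty(B_1)$, the divergence theorem gives
\[
\int_FGe^{i\nu x_1}=\frac1{i\nu|e_F|}\Big(\sum_{F'}(e\cdot n_{F'})\int_{F'}Ge^{i\nu x_1}-\int_F(\partial_eG)\,e^{i\nu x_1}\Big).
\]
Here $F'$ runs through the at most $d+1$ facets of $F$, with outer unit normals $n_{F'}$. All integrals over critical faces vanish, because these faces miss $B_1$. Starting from $F=K$ and $G=\chi v$, we can thus apply the formula $k$ times, which yields
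\[
\Big|\int_Kuv\Big|\lesssim\Big(\frac{(d+2)(C_2k+1)}{\epsilon C_3k}\Big)^k\norm v_{L^2(K)}\le e^{-k}\norm v_{L^2(K)}
\]
for large $C_3$. Only boundedly many elements meet the ball. Scaling back, we obtain $|N_\T f_i|\lesssim h^se^{-k}$.
\end{proof}

\begin{proposition}\label{prop:lower2}
We have $e_{\D_0}(L,h,M,J)\gtrsim h^{2s}(\log 2M)^{-2s}$. In case (N) and for $d=1$, the logarithmic factor can be omitted.
\end{proposition}
\begin{proof}
The fields $\kappa_\pm=\xi(f_1\pm f_2)+\zeta$ belong to $\K$, and their covariances satisfy
\[
\knorm{R_+-R_-}=2\sqrt2\,\norm{f_1}_{L^2}\norm{f_2}_{L^2}.
\]
Fix $\T$. Given $\xi$, the vectors $N_\T\kappa_\pm$ are Gaussian with covariance $\Sigma_\T$, and their means differ by $2\xi N_\T f_2$. By Lemma \ref{lem:mask} and convexity, the Kullback--Leibler divergence of their laws is $\lesssim h^{-2s-d}|N_\T f_2|^2$. Since $\kappa_-$ has the same law as $\xi(-f_1+f_2)+\zeta$, this bound also holds with $f_1$ in place of $f_2$.

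By Lemma \ref{lem:pair} and the chain rule, the divergence for all observations of any method is thus $\lesssim Mh^{-d}e^{-2k}$. In case (N) and for $d=1$ it is zero, and the two-point bound gives $h^{2s}$. Otherwise, a choice $k\asymp\log(2M/h)$ makes the divergence bounded, and we obtain the lower bound $(h/k)^{2s}$. This is the claim if $M\ge1/h$. If $M<1/h$, then $\rho(M,J)\ge M^{-s}\ge h^s$, and the claim follows from Proposition \ref{prop:lower1}.
\end{proof}

\section{Minimax error of the covariance reconstruction}\label{sec:main}

We can now combine the preceding estimates.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\D_0$ be open and nonempty with $\overline{\D_0}\subset\D$. For all $L,M,J\ge1$ and $h\le h_0$, with $\rho$ from \eqref{eq:rho}, we have
\begin{align}
e_{\D_0}(L,h,M,J)&\lesssim L^{-\frac{2s}d-\frac12}+M^{-\frac12}+h^s\rho(M,J)+h^{2s},\label{eq:up}\\
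e_{\D_0}(L,h,M,J)&\gtrsim L^{-\frac{2s}d-\frac12}+M^{-\frac12}+h^s\rho(M,J)+h^{2s}(\log 2M)^{-2s}.\label{eq:low}
\end{align}
The logarithmic factor can be omitted in each of the following situations: in case (N), for $d=1$, for $J\le h^{-d}$, and for $M\le h^{-(2s+\mu)}$. The bound \eqref{eq:up} is attained with meshes fixed in advance and a positive semidefinite output.
\end{theorem}
\begin{proof}
Let $k=\lfloor c_3\min\{J^{1/d},M^{1/(2s+\mu)}\}\rfloor$ with a small constant $c_3$. If $k\ge1$, then \eqref{eq:budget} holds, because $n_k\lesssim k^d$ and $2s+\mu\ge d$. Moreover, $M^{-1/2}k^{\mu/2}\le k^{-s}\lesssim\rho(M,J)$. Proposition \ref{prop:upper} and Lemma \ref{lem:trunc} now give \eqref{eq:up}. If $k=0$, then $\rho(M,J)\gtrsim1$. In this case we take all samples on $\T_*$ and average $\mathcal B_c\kappa\otimes\mathcal B_c\kappa$ for one color $c$. By Lemma \ref{lem:spatial}, the expected error is $\lesssim h^s+M^{-1/2}$, and Lemma \ref{lem:trunc} applies again.

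For the first term of \eqref{eq:low}, choose $\delta$ in \eqref{eq:bumps} such that $2L\le n\lesssim L$. A small constant multiple of $\delta^sn^{-1/2}\sum_i\xi_i\psi_i$ belongs to $\K$. Its covariance has $n$ equal eigenvalues of order $L^{-2s/d-1}$. By the Eckart--Young theorem, it has distance $\gtrsim L^{-2s/d-1/2}$ from every kernel of rank at most $L$. For the second term, we apply the two-point bound to $\xi g_0$ and $(1+M^{-1/2})^{1/2}\xi g_0$. Their divergence is bounded even for $M$ fully observed samples. The last two terms come from Propositions \ref{prop:lower1} and \ref{prop:lower2}.

Proposition \ref{prop:lower2} removes the logarithm in the first two situations. In the other two, $\rho(M,J)\ge h^s$, so the third term dominates $h^{2s}$.
\end{proof}

The meshes cannot move freely at the boundary. A single corner already restores the rate of a fixed mesh.

\begin{theorem}\label{thm:boundary}
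Let Assumptions \ref{A1} and \ref{A2} hold. For all $L,M,J\ge1$ and $h\le h_0$,
\[
e_{\D}(L,h,M,J)\asymp L^{-\frac{2s}d-\frac12}+M^{-\frac12}+h^s .
\]
\end{theorem}
\begin{proof}
For the upper bound, we use only $\T_*$. On each set $q_z\cap\D$, we fit a polynomial as in \eqref{eq:anchor}, now from a nearest block of $(\bar s+1)^d$ interior vertices. The Bramble--Hilbert lemma on cubes in $\D$ of side $\asymp h$ shows that the resulting operator $\mathcal B$ satisfies $\norm{f-\mathcal Bf}_{L^2(\D)}\lesssim h^s\norm f_{H^s(\D)}$. We average $\mathcal B\kappa\otimes\mathcal B\kappa$ over all samples and apply Lemma \ref{lem:trunc}.

The first two terms of the lower bound follow from Theorem \ref{thm:main}. For the third, choose a nonzero $u\in C_c^\infty((0,\sigma/(p+1)))$ with $\int u(r)r^j\,dr=0$ for $0\le j\le p+d-1$. Let $f(x)=c_4h^{s-d/2}u(|x|/h)$ with a small constant $c_4$. Then $\norm f_{H^s(\D)}\le1/4$ and $\norm f_{L^2(\D)}\asymp h^s$.

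The origin is a vertex of every $\T\in\mathbb T_h$, so $f$ vanishes at all nodes. By \eqref{eq:hat}, the hat function of the origin is positive on $\overline\D\cap\{|x|<\sigma h\}$. Every element that meets this set therefore has the origin as a vertex and coincides there with a cone. Polar coordinates show that $f$ is orthogonal to all polynomials of degree at most $p$ on each element. Hence $N_\T f=0$ in all three cases. The fields $\xi(g_0\pm f)\in\K$ thus produce identical data, while their covariances differ by $2\sqrt2\,\norm{g_0}_{L^2}\norm f_{L^2(\D)}\asymp h^s$.
\end{proof}

\section{Discussion}\label{sec:disc}

We now ask which discretization parameters lead to an error of size $\varepsilon$. Reading Theorem \ref{thm:main} term by term gives necessary as well as sufficient conditions.

\begin{corollary}\label{cor:eps}
In the setting of Theorem \ref{thm:main}, let $0<\varepsilon<1$. The conditions
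\[
L\gtrsim\varepsilon^{-\frac{2d}{4s+d}},\qquad M\gtrsim\max\Big\{\varepsilon^{-2},\Big(\frac{h^s}{\varepsilon}\Big)^{\frac{2s+\mu}s}\Big\},\qquad J\gtrsim\Big(\frac{h^s}\varepsilon\Big)^{\frac ds},\qquad h\lesssim\varepsilon^{\frac1{2s}}
\]
imply $e_{\D_0}(L,h,M,J)\lesssim\varepsilon$. They are also necessary, except that in cases (D) and (C) with $d\ge2$ the last necessary condition reads $h\lesssim\varepsilon^{1/(2s)}\log 2M$.
\end{corollary}

The choice of $L$ is the one made in \cite{GLR}, which therefore cannot be improved on $\K$. The choice of $h$ can. Suppose that we use the smallest possible sample size $M\asymp\varepsilon^{-2}$ and do not restrict $J$. Up to the stated logarithm, the coarsest admissible resolution is then $h\asymp\varepsilon^{1/s_*}$, with the effective order
\[
s_*=s\,\min\Big\{2,\ 1+\frac{2s}\mu\Big\}.
\]
This always exceeds $s$, and it equals $2s$ as soon as $s\ge\mu/2$. So the gain requires no increase in the order of the sample size. By comparison, the condition $h^s\lesssim\lambda_L$ of \cite{GLR}, with the above $L$, allows at most the order $s(4s+d)/(4s+2d)$. For $d=s=2$, the values are as follows.
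\begin{center}
\begin{tabular}{lc}
\hline
Setting & Effective order\\
\hline
One mesh, condition of \cite{GLR} & at most $5/3$\\
One mesh, optimal method, any data type & $2$\\
Varying meshes, interior error, case (C) & $22/7$\\
Varying meshes, interior error, case (D) & $18/5$\\
Varying meshes, interior error, case (N) & $4$\\
\hline
\end{tabular}
\end{center}
With more samples, all three data types reach the interior error $h^{2s}$. By \eqref{eq:low}, no higher order is possible as long as $M$ grows at most polynomially in $1/h$.

These statements concern resolution and not arithmetic cost. The constants in our construction are large, and we make no claim about its efficiency at moderate $h$. Also, the lower bounds are worst-case bounds over $\K$, so they do not exclude faster rates on smaller classes of fields.

\section{Concluding remarks}\label{sec:concl}

We have studied how accurately the covariance of a Gaussian field with Sobolev paths on a cube can be reconstructed from finite element samples of limited resolution. In the interior, the error $h^s$ is caused by reusing one mesh, and local deformations of that mesh reduce it to $h^{2s}$. The number of samples needed for this gain depends on whether the data are nodal values, discontinuous projections or continuous projections. Its order does not depend on the polynomial degree. On the whole cube, the error $h^s$ cannot be avoided.

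One question remains open. For projection data in $d\ge2$ with both $J>h^{-d}$ and $M>h^{-(2s+\mu)}$, the last terms of \eqref{eq:up} and \eqref{eq:low} differ by the factor $(\log 2M)^{2s}$, and we have not determined which of them is sharp.

\end{document}
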